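# Controlling False Discovery Rate Conditional on Lasso Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to control the false discovery rate (FDR) in high-dimensional regression is to screen with the Lasso and test the survivors on the same data, conditioning on the selected model and signs. We study when this can succeed. For Gaussian noise of known variance and a fixed penalty, we construct a procedure that controls the conditional FDR in finite samples, for every mean vector and every design in general position. We then consider i.i.d. Gaussian designs with $p$ polynomial in $n$, and $k$ signals of a common size of at least $15\sqrt{\log p}$ standard errors. The penalty admits about $m_0\ge k$ noise variables, where $\sqrt n\le m_0\le n^{1-\kappa}$. At a fixed level below $1/3$, and up to logarithmic factors, the signals can be discovered with conditional FDR control if and only if their size exceeds $m_0/(k^{3/2}\sqrt n)$. Testing a single coefficient, or controlling the directional FDR, requires size $m_0/\sqrt n$ for every $k$. Hence there is a wide range in which all the signals can be discovered, although every conditionally valid test of any one of them is asymptotically powerless. The procedure is not known to be computable in polynomial time.

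## 1 Introduction

In the linear model $y=X\beta+\varepsilon$ with $n$ observations and $p$ predictors, a basic task is to report a list $R$ of relevant predictors that contains few irrelevant ones. The usual criterion is the FDR of Benjamini and Hochberg (1995),
$$
\mathrm{FDR}=\mathbb E\left[\frac{FD(R)}{|R|\vee1}\right],
$$
where $FD(R)$ is the number of null variables in $R$. When $p\ge n$, it is natural to reduce the dimension with the Lasso first. Barber and Candès (2019) and Dai et al. (2023) do the screening on part of the sample. The alternative is to screen on all of it and condition on the outcome, as in Lee et al. (2016) and Fithian et al. (2014).

Xing, Zhao and Liu (2023) take the second route in their Gaussian mirror method. They condition on the selected model and signs, build for each survivor a statistic whose null distribution is symmetric, and use the symmetry to estimate the number of false discoveries. They also ask for a confidence bound on that number in a top-$k$ list. Their FDR argument is asymptotic and needs a large selected model. This raises a question that does not depend on any particular statistic: after conditioning on a large Lasso model, is enough information left to make discoveries with FDR control?

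What is known about single coefficients suggests that there is not, since conditional confidence intervals become very long in large models (Section 2.1). We show that this pessimism is justified for individual tests and for sign errors, but not for the FDR.

We first give a procedure that controls the conditional FDR in finite samples for any design in general position, assuming Gaussian noise of known variance. It also bounds the number of false discoveries in all lists simultaneously. We then find the limits of all procedures for i.i.d. Gaussian designs. Suppose that $p$ is polynomial in $n$, that the $k$ signals have a common size of at least $15\sqrt{\log p}$ standard errors, and that the penalty $\lambda\asymp\sqrt{\log p}$ admits about $m_0\ge k$ noise variables, with $\sqrt n\le m_0\le n^{1-\kappa}$. At fixed levels below $1/3$, Theorems 2 and 3 give the following requirements on the signal size.

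| Conditional guarantee | Impossible at smaller order than | Achieved at |
|---|---|---|
| Level of one test | $\lambda m_0/\sqrt n$ | $(\log p)^4m_0/\sqrt n$ |
| Directional FDR | $\lambda m_0/\sqrt n$ | $(\log p)^4m_0/\sqrt n$ |
| FDR | $\lambda m_0/(k^{3/2}\sqrt n)$ | $(\log p)^7m_0/(k^{3/2}\sqrt n)$ |

The last row is the main result. Up to logarithmic factors, signals of order $\sqrt{\log p}$ can be discovered exactly when there are more than $(m_0^2/n)^{1/3}$ of them. For example, if $m_0=n^{0.8}$, one coefficient must be about $n^{0.3}$ standard errors from zero before any conditional test has power. Yet $n^{0.21}$ coefficients of size $15\sqrt{\log p}$ can all be discovered together.

Section 2 describes the conditional model, and Section 3 introduces the procedure. Section 4 gives the upper and lower bounds. Section 5 treats the number of false discoveries in a top-$k$ list, and Section 6 discusses limitations. The proofs are in the Appendix.

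**Notations:** We write $\ell=\log p$, $x_i$ for the $i$-th column of $X$, $e_i$ for a standard basis vector, and $\mathbf 1$ for the vector of ones. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\bar\Phi$ is the standard normal tail probability. The support of $\beta$ is $J$, $k=|J|$, and $\beta_{\min}$ and $\beta_{\max}$ are the extreme values of $|\beta_j|$ on $J$. Positive constants $c,C$ may depend on the fixed quantities $\kappa,K,\alpha$ introduced below. "W.h.p." means with probability tending to one.

## 2 Conditional Inference after the Lasso

### 2.1 Literature on post-selection inference

Lee et al. (2016) derived exact conditional p-values for the Lasso. Lee (2015) combined them with the correction of Benjamini and Yekutieli (2001) to control the FDR. Finite-sample validity is therefore available, and the difficulty is power.

Kivaranovic and Leeb (2021) showed that the corresponding intervals have infinite expected length when one conditions on the signs. The closest work is the preprint *Poisson Geometry of Selective Inference in Proportional Dimensions* (arXiv:2612.41785). In the proportional regime, it finds that selective intervals are of order $\sqrt n$ times longer than unadjusted ones, gives length bounds for general confidence sets, and shows that the fraction of covering intervals does not concentrate. The first row of our table is the counterpart of that length inflation for sparser models, and we include it for comparison.

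Randomizing the selection shortens the intervals (Tian and Taylor, 2018; Kivaranovic and Leeb, 2024), and giving up the conditional guarantee can increase power (Goeman and Solari, 2024). We keep both the ordinary Lasso and the conditional guarantee.

### 2.2 The selection event and the selection bias

Let $y\sim N(\mu,I_n)$, so that the known noise level is scaled to one. Let the columns of $X$ be in general position, which makes the Lasso solution
$$
\hat\beta=\arg\min_\gamma\ \tfrac12\|y-X\gamma\|^2+\lambda\|\gamma\|_1
$$
unique (Tibshirani, 2013). Denote its support and signs by $(\hat S,\hat s)$. Fix a value $(S,s)$ of positive probability with $m=|S|\ge1$, and put
$$
\tilde X=X_S\,\mathrm{diag}(s),\quad G=\tilde X^\top\tilde X,\quad \Sigma=G^{-1},\quad \theta=\Sigma\tilde X^\top\mu,\quad \hat\theta=\Sigma\tilde X^\top y .
$$
A variable $j\in S$ is null if $\theta_j=0$, and $FD(R)=\#\{j\in R:\theta_j=0\}$. If $\mu=X\beta$ and $J\subset S$, then $\theta_j=s_j\beta_j$, so this is the usual notion.

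**Definition 1.** A rule $R\subset\hat S$ *controls the conditional FDR at level $q$* if, with $X$ held fixed,
$$
\mathbb E_\mu\left[\frac{FD(R)}{|R|\vee1}\ \Big|\ \hat S=S,\ \hat s=s\right]\le q\qquad\text{for all }\mu\text{ and all }(S,s).
$$
The conditional level of a test is defined in the same way. For the conditional *directional* FDR, the rule also declares each reported $\theta_j$ positive or negative, and every false declaration counts as an error.

Let $b=\hat\theta-\lambda\Sigma\mathbf 1$, and let $P_S$ be the projection onto the span of $X_S$. By the optimality conditions (Lee et al., 2016), the selection event is, up to a null set,
$$
\{b>0\}\cap\{|x_i^\top u|\le\lambda\text{ for }i\notin S\},\qquad u=(I-P_S)y+\lambda\tilde X\Sigma\mathbf 1. \tag{1}
$$
On this event $b=|\hat\beta_S|$. Conditionally on it, $b$ is independent of $(I-P_S)y$, whose law depends only on $(I-P_S)\mu$. The conditional law $P_\theta$ of $b$ has density proportional to
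$$
\exp\{-\tfrac12b^\top Gb+b^\top(G\theta-\lambda\mathbf 1)\},\qquad b\in(0,\infty)^m. \tag{2}
$$
Define $\xi=G(b-\theta)+\lambda\mathbf 1=\tilde X^\top(y-\mu)$ and $\rho=\rho(\theta)=\mathbb E_\theta\xi$. The selection bias of least squares is then given by
$$
\mathbb E_\theta\hat\theta=\theta+\Sigma\rho. \tag{3}
$$

**Lemma 1.** *The following hold for every $\theta$.*

*(a) $\mathrm{Cov}_\theta(b)\preceq\Sigma$. Each $v^\top b$ is sub-Gaussian about its mean with variance proxy $v^\top\Sigma v$, and $\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac12(\theta-\theta')^\top G(\theta-\theta')$.*

*(b) The density of $b_i$ equals $\rho_i$ at zero and never exceeds $\rho_i+\sqrt{G_{ii}}$. Moreover, $P_\theta(b_i>x)\le e^{-\rho_ix}$. In particular, $\rho_i\mathbb E_\theta b_i\le1$, and $\mathbb E_\theta e^{-Ab_i}\ge\rho_i/(\rho_i+A)$ for $A>0$.*

*(c) If the eigenvalues of $G$ lie in $[1/2,2]$, then for bounded measurable functions $f_i$,*
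$$
\mathrm{Var}_\theta\Big(\sum_if_i(b_i)\Big)\le4\sum_i\mathrm{Var}_\theta f_i(b_i).
$$

Part (c) is a form of approximate tensorization for log-concave measures. Ascolani et al. (2024) prove a stronger inequality for entropy. We include a short proof of the version needed here.

## 3 The Methodology

### 3.1 Estimating the selection bias

By (3) and Lemma 1(b), the bias is determined by the densities of the Lasso coefficients at zero. A large $\rho_i$ cannot be estimated well from the single observation $b_i$. We will correct for the moderate $\rho_i$ and only count the large ones.

Fix an even integer $K\ge2$. Let $g_\nu$ be the density of a sum of $\nu$ independent uniform variables on $(0,1)$. Consider the higher-order kernel
$$
\psi=\sum_{\nu=1}^K(-1)^{\nu-1}\binom K\nu g_\nu ,
$$
which is of the classical iterated bias-correction type. It is bounded and supported on $[0,K]$. At bandwidth $1/A$, we estimate $\rho_i$ by
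$$
\hat\rho_i(A)=A\,\psi(Ab_i)\exp(G_{ii}b_i^2/2),
$$
and we write $B_i(A)=\rho_i-\mathbb E_\theta\hat\rho_i(A)$ for the part that is missed.

**Lemma 2.** *Suppose that $G_{ii}\in[1/2,2]$, that $A_0$ exceeds a constant depending only on $K$, and that $A_1\ge2A_0$. Then for every $\theta$,*
$$
0\le B_i(A_1)\le B_i(A_0)\le C(1+\rho_i)^{K+1}A_0^{-K}, \tag{4}
$$
$$
\min\{B_i(A_0),A_1\}\le C\{B_i(A_0)-B_i(A_1)+1/A_1\}. \tag{5}
$$

The difference $B_i(A_0)-B_i(A_1)$ is the mean of the observable quantity $\hat\rho_i(A_1)-\hat\rho_i(A_0)$. It is nonnegative, so there is no cancellation when we sum over $i$. If the two bandwidths give nearly the same total, (5) forces $B(A_0)$ to be a sparse vector plus a small one.

### 3.2 Counting zeros over a confidence region

Fix $\alpha\in(0,1)$ and put $t=8\sqrt\ell$. For each candidate value $\theta$, define the nonrandom quantities
$$
J_\theta=\{j:\mathbb E_\theta b_j\ge t\},\qquad L_\theta=S\setminus J_\theta,
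$$
$$
d=\max\Big\{2,\ \min\big(|J_\theta|/\ell^2,\ (m^2/n)^{1/3}\big)\Big\},\qquad A_0=m/d^3,\qquad A_1=m/d^2 .
$$
With these, form a corrected estimate, a comparison of bandwidths, and a weighted count of small coefficients:
$$
\begin{aligned}
\tilde\theta&=\hat\theta_{J_\theta}-\Sigma_{J_\theta,L_\theta}\,\hat\rho_{L_\theta}(A_0),\\
T&=\sum_{i\in L_\theta}\{\hat\rho_i(A_1)-\hat\rho_i(A_0)\},\\
N&=\sum_{i\in L_\theta}\{A_01(b_i\le K/A_0)+A_11(b_i\le K/A_1)\}.
\end{aligned}
$$

**Definition 2.** The region $\mathcal C$ consists of all $\theta\in\mathbb R^S$ for which the observed data satisfy:

1. $|b_i-\mathbb E_\theta b_i|\le\{2\Sigma_{ii}\log(10m/\alpha)\}^{1/2}$ for all $i$;
2. $\rho_i(\theta)\,b_i\le\log(5m/\alpha)$ for all $i$;
3. $\|V-\mathbb E_\theta V\|^2\le(5/\alpha)\,\mathbb E_\theta\|V-\mathbb E_\theta V\|^2$ for each $V\in\{\tilde\theta,T,N\}$.

For $R\subset S$, let
$$
\overline{FD}(R)=\max_{\theta\in\mathcal C}\#\{j\in R:\theta_j=0\},
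$$
with value zero if $\mathcal C$ is empty.

Obtaining such bounds by inverting tests is due to Genovese and Wasserman (2006) and Goeman and Solari (2011). What matters here is the choice of region. It may be very long in every coordinate and still contain no point with many zeros on $R$.

**Algorithm 1** (conditional FDR control after the Lasso).

1. Fit the Lasso. If $\hat S$ is empty, return the empty list.
2. Form $\mathcal C$ with $\alpha=q/2$.
3. Among the lists $R_\tau=\{j\in\hat S:|\hat\beta_j|\ge\tau\}$ with $\tau\ge t$, return the largest one satisfying $\overline{FD}(R_\tau)\le(q/2)|R_\tau|$.

**Theorem 1.** *For every design in general position, every fixed $\lambda>0$, every $\mu$ and every $(S,s)$ of positive probability,*
$$
P_\mu\big(FD(R)\le\overline{FD}(R)\text{ for all }R\subset S\ \big|\ \hat S=S,\hat s=s\big)\ge P_\theta(\theta\in\mathcal C)\ge1-\alpha .
$$
*Algorithm 1 controls the conditional FDR at level $q$. If $\mu=X\beta$, its FDR for the hypotheses $\beta_j=0$ is at most $q+P(J\not\subset\hat S)$.*

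## 4 Theoretical Properties under Gaussian Designs

We now let $n\to\infty$ with the error levels fixed. Validity is still required for each fixed $X$. Power is computed over both $X$ and $y$.

**Assumption 1.** The entries of $X$ are i.i.d. $N(0,1/n)$, and $y=X\beta+\varepsilon$ with $\beta$ nonrandom and $\varepsilon\sim N(0,I_n)$ independent of $X$. Put $m_0=2p\bar\Phi(\lambda)$. For a constant $\kappa\in(0,1/2)$,
$$
n\le p\le n^{1/\kappa},\qquad \sqrt n\le m_0\le n^{1-\kappa},\qquad 1\le k\le m_0,\qquad \beta_{\min}\ge15\sqrt\ell .
$$

The columns have norm close to one, so $\beta$ is measured in standard errors. The assumption implies $c\sqrt\ell\le\lambda\le\sqrt{2\ell}$. From now on, $G,\Sigma,\theta,m$ refer to the realized selection, and
$$
L=\hat S\setminus J,\qquad \Gamma=\Sigma_{J,L},\qquad \eta=\sqrt{m_0\ell/n}.
$$
Note that $\eta$ tends to zero faster than any power of $1/\ell$.

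**Lemma 3.** *Under Assumption 1, w.h.p.*
$$
m_0/2\le|L|\le2m_0,\quad \|G-I\|\le C\eta,\quad \|\hat\beta-\beta\|_\infty\le5\sqrt\ell,\quad \max_i\rho_i(\theta)\le4\sqrt\ell .
$$
*In particular, $J\subset\hat S$, $\theta_J=|\beta_J|$ and $\theta_L=0$.*

The next lemma says that the influence of the selected noise variables on the signals remains nearly a Gaussian matrix, despite the selection.

**Lemma 4.** *Under Assumption 1, on an enlarged probability space there is a $k\times|L|$ matrix $Z$ whose entries are i.i.d. $N(0,1)$ given $\hat\beta$, such that w.h.p.:*

*(a) $|\Sigma_{ij}|\le C\sqrt{\ell/n}$ for all $i\ne j$;*

*(b) for all $v\in\mathbb R^L$,*
$$
\|Zv\|\le C(\sqrt k\|v\|+\sqrt\ell\|v\|_1),\qquad \|(\sqrt n\Gamma-Z)v\|\le C(\eta\sqrt k\|v\|+\sqrt\ell\|v\|_1);
$$

*(c) for all $H\subset J$, $\|(\sqrt n\Gamma-Z)_{H,L}\|\le C(\eta\sqrt m+\sqrt{|H|\ell})$.*

**Theorem 2.** *Suppose Assumption 1 holds and $K\ge1/\kappa$.*

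*(a) If*
$$
\beta_{\min}\ge\frac{\ell^7m_0}{k^{3/2}\sqrt n},
$$
*then $\overline{FD}(J)/k\to0$ in probability, and w.h.p. Algorithm 1 returns exactly $J$.*

*(b) If $\beta_{\min}\ge\ell^4m_0/(3\sqrt n)$, then w.h.p. every point of $\mathcal C$ is positive in all coordinates $j\in J$.*

By Theorem 1, declaring $\theta_j>0$ whenever this holds throughout $\mathcal C$ produces any error with conditional probability at most $\alpha$. Part (b) therefore gives the upper bounds in the first two rows of the table.

The lower bounds apply to all procedures, including conservative and randomized ones.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) Let $H\subset J$ be nonrandom and nonempty, with $|H|\,\|\beta_H\|=o(\lambda m_0/\sqrt n)$. Every test of $\theta_H=0$ with conditional level $\alpha$ rejects with probability at most $\alpha+o(1)$.*

*(b) If*
$$
\beta_{\max}=o\Big(\frac{\lambda m_0}{k^{3/2}\sqrt n}\Big),
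$$
*then every rule that controls the conditional FDR at level $q$ satisfies $P(R\neq\emptyset)\le2q+o(1)$.*

*(c) Suppose $\beta_{\max}=o(\lambda m_0/\sqrt n)$, and fix $\gamma>0$. Every rule that controls the conditional directional FDR at level $q$ makes at least $\gamma k$ correct declarations with probability at most $3q+o(1)$.*

*These conclusions hold even if validity given $(S,s)$ is required only for $\mu$ in the span of $X_S$.*

Here is an informal account of the exponent $3/2$. Replacing $\theta$ by $\theta-A\Sigma e_i$ pushes $b_i$ to within about $1/A$ of zero. It moves each other coordinate of $\theta$ by about $A/\sqrt n$, in a random direction. Roughly $m/A$ coefficients are that close to zero anyway, so $d$ such changes go unnoticed when $d\lesssim\sqrt{m/A}$.

One change suffices to cancel one coefficient, or to reverse half of the signs. Making a fixed fraction of $k$ coefficients *equal to zero* means solving of order $k$ equations, which takes about $k$ changes. Then $A\lesssim m/k^2$, and each coefficient moves by only $\sqrt kA/\sqrt n\lesssim m/(k^{3/2}\sqrt n)$.

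To compare with existing methods, take $\beta_{\max}=O(\sqrt\ell)$, $m_0/\sqrt n\to\infty$ and $k\ge\ell^5(m_0^2/n)^{1/3}$. Algorithm 1 then finds all the signals w.h.p. By Theorem 3(a) with $|H|=1$, a rule that rejects only conditional p-values below $q$ finds an expected fraction of at most $q+o(1)$ of them. This includes the Benjamini–Hochberg and Benjamini–Yekutieli rules. Likewise, a mirror statistic with a symmetric conditional null law is positive at a true signal with probability at most $1/2+o(1)$.

## 5 Bounding the Number of False Discoveries

Xing, Zhao and Liu (2023) use a bootstrap to assess the number of false discoveries in a top-$k$ list. Theorem 1 gives a finite-sample conditional bound for this purpose, and it permits the list to be chosen after seeing the data.

Under Assumption 1, the top-$k$ list by $|\hat\beta_j|$ equals $J$ w.h.p. Theorem 2(a) says when its bound is $o(k)$. The next result limits what any bound can certify.

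**Corollary 1.** *Suppose Assumption 1 holds. Let $U(R)$ be any bound such that, for all $\mu$ and $(S,s)$, the inequalities $FD(R)\le U(R)$ hold for all $R\subset S$ with conditional probability at least $1-\alpha$. If an integer $1\le r\le k$ satisfies $r^{3/2}\beta_{\max}=o(\lambda m_0/\sqrt n)$, then*
$$
P\{U(J)\ge r\}\ge1-\alpha-o(1).
$$

For signals of order $\sqrt{\log p}$, a valid bound must therefore allow for any number of false discoveries of smaller order than $(m_0^2/n)^{1/3}$, up to the length of the list. This is so even though the list contains none.

## 6 Discussion

Conditioning on a large Lasso model can remove nearly all the information about each coefficient while leaving enough to show that most coefficients in a list are nonzero. To use that information, a procedure has to treat the list as a whole.

Under Assumption 1, thresholding the Lasso already recovers $J$ w.h.p. Our thresholds therefore measure the cost of the conditional guarantee itself. That guarantee covers parameter values under which the observed selection would be very unlikely, and the lower bounds rely on this.

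Several questions remain open. We have no efficient algorithm for the maximum in Definition 2, and the logarithmic factors are not optimized. The power results do not cover correlated designs or models of size proportional to $n$. Finally, Theorems 1 and 2 remain true if one conditions only on the model, but the proof of Theorem 3 uses the conditioning on signs.

## 7 Appendix

### 7.1 Proofs

We use standard bounds for Gaussian matrices and empirical processes, as found in Vershynin (2018).

**Proof of Lemma 1.** (a) The inequality of Brascamp and Lieb (1976) shows that restricting a Gaussian law to a convex set cannot increase its covariance. The family (2) is exponential with natural parameter $G\theta-\lambda\mathbf 1$, so its log-partition function has Hessian at most $\Sigma$ everywhere. The other two claims follow by Taylor's formula.

(b) The density $\pi$ in (2) satisfies $\partial_i\pi=-\xi_i\pi$. Hence the density of $b_i$ at $x$ is $\mathbb E_\theta[\xi_i1(b_i>x)]$. This equals $\rho_i$ at zero, and it is at most $\rho_i+\sqrt{G_{ii}}$ because $\mathrm{Var}(\xi_i)\le G_{ii}$ by (a). The marginal is log-concave, so $\log P_\theta(b_i>x)$ is concave, with slope $-\rho_i$ at zero. This proves the tail bound, and the last two claims follow by comparison with an exponential variable.

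(c) Let $\chi$ be smooth and convex, zero on $[0,\infty)$ and positive elsewhere. Replace the restriction to the orthant in (2) by the factor $\exp\{-\tau\sum_i\chi(b_i)\}$. The resulting laws converge to $P_\theta$ in total variation as $\tau\to\infty$, so it suffices to treat them. Each has a density $e^{-U}$ with $\nabla^2U\succeq\frac14\mathrm{diag}(\nabla^2U)$.

Put $\mathcal L_i=\partial_{ii}-(\partial_iU)\partial_i$ and $\mathcal L=\sum_i\mathcal L_i$. For smooth compactly supported $u$, integration by parts gives
$$
\begin{aligned}
\mathbb E(\mathcal Lu)^2&=\mathbb E\big[\|\nabla^2u\|_F^2+\nabla u^\top\nabla^2U\,\nabla u\big]\\
&\ge\tfrac14\sum_i\mathbb E\big[(\partial_{ii}u)^2+\partial_{ii}U(\partial_iu)^2\big]=\tfrac14\sum_i\mathbb E(\mathcal L_iu)^2 .
\end{aligned}
$$
Let $F=\sum_if_i(b_i)$. Since $\mathbb E[\mathcal L_iu\mid b_{-i}]=0$,
$$
|\mathbb E[F\mathcal Lu]|=\Big|\sum_i\mathbb E[(f_i-\mathbb Ef_i)\mathcal L_iu]\Big|\le2\Big(\sum_i\mathrm{Var}f_i\Big)^{1/2}\{\mathbb E(\mathcal Lu)^2\}^{1/2}.
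$$
The functions $\mathcal Lu$ are dense among the mean-zero functions in $L^2(e^{-U})$ (Cordero-Erausquelin et al., 2004). The claim follows. ∎

**Proof of Lemma 2.** Given $b_{-i}$, the density of $b_i$ is $\varrho\exp(-ax-G_{ii}x^2/2)$ on $x>0$. Here $a=\xi_i-G_{ii}b_i$ depends only on $b_{-i}$, and $\varrho=\mathbb E_\theta[\xi_i\mid b_{-i}]$. By Lemma 1(a),
$$
\mathbb E\varrho=\rho_i,\qquad \mathrm{Var}(\varrho)\le2,\qquad \mathbb E\varrho^{K+1}\le C(1+\rho_i)^{K+1}.
$$
The usual bounds on the normal hazard rate give $a_+\le\varrho\le a_++2$, and $\varrho\le2e^{-a^2/4}$ when $a<0$.

Put $v(z)=1-(1-e^{-z})/z$ and $w=v^K$. The binomial theorem gives $\int\psi(x)e^{-zx}dx=1-w(z)$ for all real $z$. Therefore
$$
B_i(A)=\mathbb E[\varrho\,w(a/A)].
$$
The function $v$ is concave and increasing, with $v(0)=0$. Since $K$ is even, $w$ is nonnegative and increases with $|z|$ on each half-line. This gives the first two inequalities in (4).

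Let $Y=\varrho\,w(a/A_0)$. For $z\ge0$ we have $v(z)\le\min(1,z)$, so $Y\le\min(\varrho,\varrho^{K+1}A_0^{-K})$ when $a\ge0$. For $z<0$ we have $|v(z)|\le|z|e^{|z|}$, so $Y\le CA_0^{-K}$ when $a<0$. This completes (4).

For (5), we first show that
$$
\varrho\{w(a/A_0)-w(a/A_1)\}\ge c\min(Y,A_1). \tag{6}
$$
Put $z=a/A_1$, and note that $w(a/A_0)\ge w(2z)$.

- If $z\le1$, then $|v(z)|\le(1-c)|v(2z)|$. For $z<0$ this follows from concavity. On $(0,1]$ the ratio is continuous, is less than one, and tends to $1/2$ at zero. So the left side of (6) is at least $cY$.
- If $z>1$, then $v(2z)-v(z)=(1-e^{-z})^2/(2z)$ and $v(z)\ge v(1)>0$. Hence $w(2z)-w(z)\ge c/z$. As $\varrho\ge a$, the left side of (6) is at least $cA_1$.

It remains to bound $\mathbb E\min(Y,A_1)$ from below. If $\rho_i\le A_1/2$, then
$$
(Y-A_1)_+\le(\varrho-A_1)_+\le(\varrho-\rho_i)^2/(2A_1),
$$
so $\mathbb E\min(Y,A_1)\ge B_i(A_0)-1/A_1$. If $\rho_i>A_1/2$, Chebyshev's inequality gives $\varrho\ge\rho_i-2$ with probability at least $1/2$. On that event $a\ge A_1/4$ and $Y\ge w(1/2)A_1/4$, so $\mathbb E\min(Y,A_1)\ge cA_1$. Taking expectations in (6) proves (5) in both cases. ∎

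**Proof of Theorem 1.** At the true $\theta$, the first two conditions of Definition 2 each fail with probability at most $\alpha/5$, by Lemma 1(a), (b) and a union bound. Each of the remaining three inequalities fails with probability at most $\alpha/5$, by Markov's inequality. Thus $P_\theta(\theta\in\mathcal C)\ge1-\alpha$.

If $\theta\in\mathcal C$, then $FD(R)\le\overline{FD}(R)$ for all $R$, and the output of Algorithm 1 has false discovery proportion at most $q/2$. Its conditional FDR is therefore at most $q/2+\alpha=q$. The last claim follows because $\theta_j=s_j\beta_j$ when $J\subset S$. ∎

**Proof of Lemma 3.** W.h.p.,
$$
\|X_Q^\top X_Q-I\|\le C\eta\qquad\text{for all }|Q|\le9m_0. \tag{7}
$$
Let $z=X^\top\varepsilon$. Given $\varepsilon$, its entries are i.i.d. $N(0,\|\varepsilon\|^2/n)$. Since $\lambda/\ell\to0$ and $\lambda^2/\sqrt n\to0$, w.h.p. $\|z\|_\infty\le2\sqrt\ell$ and both counts $\#\{i\notin J:|z_i|>\lambda\pm1/\ell\}$ equal $(1+o(1))m_0$.

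The Lasso solution is the fixed point of
$$
F(\gamma)=\mathrm{soft}_\lambda\{\beta+z+(I-X^\top X)(\gamma-\beta)\},
$$
where $\mathrm{soft}_\lambda$ is soft thresholding. Consider the closed set
$$
\mathcal K=\{\gamma:\ |\mathrm{supp}(\gamma)\setminus J|\le2m_0,\ \|\gamma-\beta\|\le10\sqrt{m_0\ell}\}.
$$
Take $\gamma\in\mathcal K$ and put $e=(I-X^\top X)(\gamma-\beta)$. By (7), $\|e_Q\|\le C\eta\sqrt{m_0\ell}$ whenever $|Q|\le3m_0$. So at most $C\eta^2\ell^3m_0=o(m_0)$ entries of $e$ exceed $1/\ell$ in size. It follows that $F(\gamma)$ has $(1+o(1))m_0$ nonzero entries outside $J$, and
$$
\|F(\gamma)-\beta\|\le\sqrt{3m_0}(\lambda+\|z\|_\infty)+C\eta\sqrt{m_0\ell}\le10\sqrt{m_0\ell}.
$$
Thus $F$ maps $\mathcal K$ into itself. For $\gamma,\gamma'\in\mathcal K$, the supports of $\gamma,\gamma',F(\gamma),F(\gamma')$ together have at most $9m_0$ elements. By (7), $F$ is a contraction with constant $C\eta$. Hence $\hat\beta\in\mathcal K$, which proves the first two claims.

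For the third we use a leave-one-out argument, as in Javanmard and Montanari (2018). Replace the $j$-th coordinate of $F$ by the constant $\beta_j$. The new map is again a contraction of $\mathcal K$; call its fixed point $\gamma^j$. The other coordinates of $\gamma^j$ form the Lasso fit of $X_{-j}\beta_{-j}+\varepsilon$ on $X_{-j}$. The residual $u^j$ of that fit is independent of $x_j$. W.h.p. all these residuals have norm at most $1.1\sqrt n$, and so $\max_j|x_j^\top u^j|\le2\sqrt\ell$ w.h.p. Consequently,
$$
|\hat\beta_j-\beta_j|\le\frac{\|F(\gamma^j)-\gamma^j\|}{1-C\eta}\le\frac{|x_j^\top u^j|+\lambda}{1-C\eta}\le5\sqrt\ell .
$$

Finally, $\xi_i=s_iz_i$, so
$$
\rho_i\le3\sqrt\ell+\mathbb E[(\|z\|_\infty-3\sqrt\ell)_+\mid X,\hat S,\hat s].
$$
On (7), the last term has mean $o(1)$ given $X$. Markov's inequality gives the fourth claim. ∎

**Proof of Lemma 4.** *Step 1: the law of $G$ given $\hat\beta$.* Fix $(S,s)$ with $J\subset S$ and $m<n$. Then $\theta=\mathrm{diag}(s)\beta_S$ does not depend on $X$. Put $h=b-\theta$. Before conditioning on the selection, $G$ has density proportional to $(\det G)^{(n-m-1)/2}e^{-n\,\mathrm{tr}(G)/2}$. Given $\tilde X$, the density of $b$ is a constant times
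$$
(\det G)^{1/2}\exp\{-\tfrac12h^\top Gh-\lambda\mathbf 1^\top h-\tfrac12\lambda^2\mathbf 1^\top\Sigma\mathbf 1\}.
$$
In (1), $\|u\|^2$ is the sum of $\lambda^2\mathbf 1^\top\Sigma\mathbf 1$ and a $\chi^2_{n-m}$ variable independent of $(\tilde X,b)$. The columns outside $S$ are isotropic and independent of $(\tilde X,y)$. So the probability of the second event in (1), given $(\tilde X,b)$, depends only on $\mathbf 1^\top\Sigma\mathbf 1$. Hence, for some function $\Psi$, the density of $G$ given $\hat\beta$ is proportional to
$$
(\det G)^{(n-m)/2}\exp\big\{-\tfrac12\mathrm{tr}\big((nI+hh^\top)G\big)\big\}\,\Psi(\mathbf 1^\top G^{-1}\mathbf 1).
$$
Without $\Psi$, this is the Wishart density with $n+1$ degrees of freedom and scale $(nI+hh^\top)^{-1}$.

Take an orthonormal basis whose first vector is $\mathbf 1/\sqrt m$. In this basis, $m/(\mathbf 1^\top G^{-1}\mathbf 1)=G_{11}-G_{12}G_{22}^{-1}G_{21}$. Under any Wishart law, this Schur complement is independent of $(G_{12},G_{22})$ (Muirhead, 1982, Theorem 3.2.10). The factor $\Psi$ therefore leaves the law of $(G_{12},G_{22})$ unchanged. We can thus couple $G$ with a Wishart matrix $W$ so that
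$$
G=W+\tau\mathbf 1\mathbf 1^\top,\qquad W^{-1}=M\Sigma_0M,\qquad \Sigma_0=W_0^{-1}.
$$
Here $\tau$ is a random scalar, and $M=(I+hh^\top/n)^{1/2}=I+\gamma hh^\top$ with $0\le\gamma\le1/(2n)$. Given $\hat\beta$, $W_0$ is Wishart with $n+1$ degrees of freedom and scale $I/n$.

*Step 2: removing the low-rank terms.* By Lemma 3, we may assume $\|h\|_\infty\le5\sqrt\ell$, $m\asymp m_0$ and $\|G-I\|\le C\eta$. W.h.p. $\|W_0-I\|\le C\sqrt{m/n}$. Then $\|W-I\|\le C\eta$, and so $|\tau|\le C\eta/m$.

For fixed $x$, the component of $\Sigma_0x$ orthogonal to $x$ has a uniformly distributed direction and length at most $C\sqrt{m/n}\|x\|$. W.h.p., its entries are therefore at most $C\sqrt{\ell/n}\|x\|$, simultaneously for $x\in\{\mathbf 1,h,e_1,\dots,e_m\}$. It follows that
$$
\|\Sigma_0\mathbf 1\|_\infty\le C,\qquad \|\Sigma_0h\|_\infty\le C\sqrt\ell,\qquad \max_{i\ne j}|(\Sigma_0)_{ij}|\le C\sqrt{\ell/n}.
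$$
Expanding $M\Sigma_0M$ shows that the entries of $W^{-1}-\Sigma_0$ are $O(\ell/n)$. In particular, $\|W^{-1}\mathbf 1\|_\infty\le C$. By the Sherman–Morrison formula, the entries of $\Sigma-W^{-1}$ are $O(\eta/m)$. Altogether,
$$
\max_{i,j}|(\Sigma-\Sigma_0)_{ij}|\le C\sqrt{\ell/(mn)}. \tag{8}
$$
This proves (a).

*Step 3: the Gaussian block.* The matrix $Z=-\sqrt n(W_0)_{J,L}\{(W_0)_{L,L}\}^{-1/2}$ has i.i.d. standard normal entries and is independent of $(W_0)_{L,L}$. Block inversion gives
$$
\sqrt n(\Sigma_0)_{J,L}=(\Sigma_0)_{J,J}\,Z\,\{(W_0)_{L,L}\}^{-1/2}=(I+E_1)Z(I+E_2), \tag{9}
$$
where $\|E_1\|,\|E_2\|\le C\eta$ and $E_2$ is independent of $Z$. Since $\|Z\|\le C\sqrt m$ w.h.p., (8) and (9) give (c).

Let $E$ be $I$ or $E_2$, and put $s_0=\lceil k/\ell\rceil$. By a union bound, w.h.p. every submatrix of $ZE$ with $s_0$ columns has norm at most $C\|E\|\sqrt{k+\ell}$. Split $v$ into blocks of $s_0$ entries in decreasing order of size. The norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt{s_0}$. Hence
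$$
\|ZEv\|\le C\|E\|(\sqrt k\|v\|+\sqrt\ell\|v\|_1).
$$
By (8), $\sqrt n\|(\Sigma-\Sigma_0)_{J,L}v\|\le C\sqrt{k\ell/m}\,\|v\|_1$. Combining these bounds with (9) proves (b). ∎

**Proof of Theorem 2.** We work on the events of Lemmas 3 and 4. Primes denote quantities at an arbitrary $\theta'\in\mathcal C$, and all bounds are uniform in $\theta'$.

The first condition of Definition 2 gives $|b_i-\mathbb E_{\theta'}b_i|\le2\sqrt\ell$. Thus $\mathbb E_{\theta'}b_i\le7\sqrt\ell$ on $L$, and $\mathbb E_{\theta'}b_j\ge\beta_{\min}-7\sqrt\ell\ge t$ on $J$. So $J_{\theta'}=J$, and $\rho'_j\le1/t$ on $J$ by Lemma 1(b). By Lemma 1(a), the same conclusions hold w.h.p. at the true $\theta$. In particular, $d,A_0,A_1$ and the statistics $\tilde\theta,T,N$ are the same for all these parameters.

(b) Under $P_\theta$, each $b_i$ has density at most $C\sqrt\ell$. Hence $\min_ib_i\ge m^{-2}$ w.h.p., and $\mathbb E_\theta[b_i^{-1}1(b_i\ge m^{-2})]\le C\ell^{3/2}$. So $\sum_i1/b_i\le m\ell^{7/4}$ w.h.p. The second condition of Definition 2 then gives $\|\rho'\|_1\le m\ell^{11/4}$. By (3) and Lemma 4(a), for $j\in J$,
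$$
\theta'_j=\mathbb E_{\theta'}b_j+\{\Sigma(\lambda\mathbf 1-\rho')\}_j\ge\beta_{\min}-7\sqrt\ell-1-C\ell^{13/4}m/\sqrt n>0 .
$$

(a) If $k<2\ell^2$, the hypothesis of (a) implies that of (b), and $\overline{FD}(J)=0$ w.h.p. So assume $k\ge2\ell^2$. Then
$$
d\le k/\ell^2,\qquad A_0\ge\min(m/8,n/m)\ge cn^\kappa,\qquad 2A_0\le A_1\le m .
$$
Put $\zeta=1+m/(d^{3/2}\sqrt n)$. Since $\zeta\le2+\ell^3m/(k^{3/2}\sqrt n)$, the hypotheses give
$$
\ell^{1/3}\zeta=o(\beta_{\min}). \tag{10}
$$

*Step 1: variances.* We have $|\hat\rho_i(A)|\le CA\,1(b_i\le K/A)$ for $A\in\{A_0,A_1\}$. Lemma 4(b) gives $\max_i\|\Gamma e_i\|^2\le Ck/n$. By Lemma 1(a) and (c), at any parameter,
$$
\mathrm{Var}(N)+\mathrm{Var}(T)\le CA_1\mathbb EN,\qquad \mathbb E\|\tilde\theta-\mathbb E\tilde\theta\|^2\le Ck(1+A_0\mathbb EN/n). \tag{11}
$$
At the true parameter, the density bound gives $\mathbb E_\theta N\le Cm\sqrt\ell$. By (4) and $K\kappa\ge1$, we also have $0\le\mathbb E_\theta T\le\|B(A_0)\|_1\le1$. Chebyshev's inequality, applied given $(X,\hat S,\hat s)$, shows that w.h.p.
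$$
N\le Cm\sqrt\ell,\qquad T\le\sqrt\ell\,m/d,\qquad \|\tilde\theta-\mathbb E_\theta\tilde\theta\|\le\sqrt k\,\ell^{1/3}\zeta . \tag{12}
$$
For $\theta'\in\mathcal C$, the constraint on $N$ and (11) give $\mathbb E_{\theta'}N\le N+C(A_1\mathbb E_{\theta'}N)^{1/2}$. Hence $\mathbb E_{\theta'}N\le Cm\sqrt\ell$. The constraints on $T$ and $\tilde\theta$ now yield
$$
\mathbb E_{\theta'}T\le C\sqrt\ell\,m/d,\qquad \|\tilde\theta-\mathbb E_{\theta'}\tilde\theta\|\le C\sqrt k\,\ell^{1/4}\zeta . \tag{13}
$$

*Step 2: the remaining bias is nearly sparse.* Write $B'=(B'_i(A_0))_{i\in L}$. Note that $m/A_1=d^2\le m/d=dA_1$. Summing (5) over $L$ and using (13), we get
$$
\sum_{i\in L}\min(B_i',A_1)\le DA_1,\qquad D=\lceil C\sqrt\ell\,d\rceil,\qquad D\ell=o(k).
$$
Write $B'=\sqrt n\,v+B''$, where $\sqrt n\,v$ contains the entries that exceed $A_1$. Then $v$ has at most $D$ nonzero entries, $\|B''\|_1\le DA_1$, and $\|B''\|\le\sqrt DA_1$. Lemma 4(b) gives
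$$
\|\Gamma B''\|\le C\sqrt{kD}\,A_1/\sqrt n\le C\sqrt k\,\ell^{1/4}\zeta,\qquad \|(\sqrt n\Gamma-Z)v\|=o(\sqrt k)\,\|v\| .
$$
By (3),
$$
\mathbb E_{\theta'}\tilde\theta=\theta'_J+\Sigma_{J,J}\rho'_J+\Gamma B',
$$
and the same identity holds at $\theta$. Subtract the two identities and apply (10), (12) and (13). We obtain
$$
\theta'_J=\theta_J-Zv+e,\qquad \|e\|=o(\sqrt k)\,(\beta_{\min}+\|v\|). \tag{14}
$$

*Step 3: a sparse combination cannot cancel many signals.* This step uses anti-concentration, in the way it is used in list-decodable regression (Karmalkar et al., 2019). Fix $\delta\in(0,1/4)$ and condition on $\hat\beta$. For fixed $v$, let $\mathcal E_j(v)$ be the event
$$
|\theta_j-(Zv)_j|\le\delta(\beta_{\min}+\|v\|).
$$
We claim that $P\{\mathcal E_j(v)\}\le2\delta$. If $\|v\|\ge\beta_{\min}$, the event confines a $N(0,\|v\|^2)$ variable to an interval of length at most $4\delta\|v\|$. Otherwise the interval has length at most $4\delta\beta_{\min}$ and lies in $[\beta_{\min}/2,\infty)$, where every centered normal density is at most $1/(2\beta_{\min})$. The claim follows in both cases.

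For a given support of size $D$, the indicators of these events are determined by the position of $(v,\|v\|)\in\mathbb R^{D+1}$ relative to $2k$ hyperplanes. As $v$ ranges over all $D$-sparse vectors, they therefore take at most $m^D(4k+1)^{D+1}$ patterns. The rows of $Z$ are independent, so symmetrization and the maximal inequality for finite classes give
$$
\mathbb E\sup_{\|v\|_0\le D}\Big|\sum_{j\in J}\big(1_{\mathcal E_j(v)}-P\{\mathcal E_j(v)\}\big)\Big|\le C\sqrt{kD\ell}=o(k).
$$
Thus w.h.p. at most $3\delta k$ of the events occur, for every $D$-sparse $v$.

If $\theta_j'=0$, then by (14) either $\mathcal E_j(v)$ occurs or $|e_j|>\delta(\beta_{\min}+\|v\|)$. The latter happens for $o(k)$ indices. Hence $\overline{FD}(J)\le4\delta k$ w.h.p. Since $\delta$ is arbitrary, $\overline{FD}(J)/k\to0$ in probability. By Lemma 3, $R_t=J$ w.h.p., so Algorithm 1 returns $J$. ∎

**Proof of Theorem 3.** We condition on $(X,\hat S,\hat s)$. Every property of these variables used below holds w.h.p. To a parameter $\theta'$ we associate the mean $\tilde X\theta'$. These means lie in the span of $X_S$ and give the same conditional law to $(I-P_S)y$. It therefore suffices to compare the laws $P_{\theta'}$ of $b$.

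*Step 1: most boundary densities stay large.* Let $\theta'=\theta-\Sigma a$, where $a\ge0$ is any vector supported on $L$. Put $h=\mathbb E_{\theta'}b-\theta$. Then
$$
\rho'=Gh+a+\lambda\mathbf 1 .
$$
Since $\theta_L=0$, we have $h_L\ge0$ and $h^\top a\ge0$. Since $\theta\ge0$, Lemma 1(b) gives $h^\top\rho'\le m$. Hence $h^\top Gh\le m+\lambda\sqrt m\|h\|$, and so $\|h\|\le C\lambda\sqrt m$. For $i\in L$ we have $\rho'_i\ge\lambda-|\{(G-I)h\}_i|$. Therefore, uniformly in $a$,
$$
\#\{i\in L:\rho_i'<\lambda/2\}\le C\eta^2m=o(|L|). \tag{15}
$$

*Step 2: one change at a random place is hard to detect.* By (2), the likelihood ratio of $\theta'-A\Sigma e_i$ to $\theta'$ is
$$
\Lambda_i=e^{-Ab_i}/\mathbb E_{\theta'}e^{-Ab_i}.
$$
Since $e^{-2Ab_i}\le e^{-Ab_i}$, Lemma 1(b) gives $\mathrm{Var}_{\theta'}(\Lambda_i)\le A/\rho'_i$. By Lemma 1(c), for any set $Q$ on which $\rho_i'\ge\lambda/2$,
$$
\mathrm{Var}_{\theta'}\Big(\sum_{i\in Q}\Lambda_i\Big)\le8A|Q|/\lambda . \tag{16}
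$$
If also $|Q|\ge|L|/10$, the uniform mixture of $P_{\theta'-A\Sigma e_i}$ over $i\in Q$ is within $C\{A/(\lambda m_0)\}^{1/2}$ of $P_{\theta'}$ in total variation.

*Step 3: a random descent to the null.* Let $H$ be as in (a), and put $r=|H|$. The hypothesis and $\beta_{\min}\ge15\sqrt\ell$ imply $r=o(m_0^{1/3})$. By Lemma 4(c), $\|(\sqrt n\Gamma-Z)_{H,L}\|=o(\sqrt m)$.

Apply the uniform law of large numbers for half-spaces to the columns of $Z_{H,L}$. W.h.p., for every unit vector $x\in\mathbb R^H$, a fraction at least $\bar\Phi(1)-o(1)>0.15$ of the indices $i\in L$ satisfy $\sqrt n\,x^\top\Gamma_{H,i}\ge1/2$. Also $n\|\Gamma_{H,L}\|_F^2=(1+o(1))r|L|$, so a fraction at most $0.04+o(1)$ have $n\|\Gamma_{H,i}\|^2>25r$.

Combine these facts with (15). For every $\theta'$ as in Step 1, with $x=\theta'_H$, the set
$$
Q(\theta')=\Big\{i\in L:\ \rho_i'\ge\frac\lambda2,\ \ x^\top\Gamma_{H,i}\ge\frac{\|x\|}{2\sqrt n},\ \ \|\Gamma_{H,i}\|^2\le\frac{25r}n\Big\}
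$$
has at least $|L|/10$ elements.

Define a Markov chain of parameters that starts at $\theta$. From $\theta'$, choose $i$ uniformly in $Q(\theta')$ and move to $\theta'-A\Sigma e_i$, with $A=\sqrt n\|x\|/(50r)$. Every state has the form required in Step 1. Each move satisfies
$$
\|x-A\Gamma_{H,i}\|^2\le\|x\|^2\Big(1-\frac1{50r}+\frac1{100r}\Big)=\|x\|^2\Big(1-\frac1{100r}\Big).
$$
By Step 2 and the triangle inequality, after any number of moves the mixture of the laws $P_{\theta'}$ is within
$$
C\sum_{\nu\ge0}\Big(1-\frac1{100r}\Big)^{\nu/4}\Big(\frac{\sqrt n\|\beta_H\|}{r\lambda m_0}\Big)^{1/2}\le C\Big(\frac{r\sqrt n\|\beta_H\|}{\lambda m_0}\Big)^{1/2}=o(1)
$$
of $P_\theta$ in total variation. Make enough moves that $\|x\|\le1/n$, and then set the coordinates in $H$ to zero. By Lemma 1(a) and Pinsker's inequality, this last change costs at most $1/n$.

We have constructed a mixture $\bar P$ of laws with $\theta'_H=0$ whose total variation distance from $P_\theta$ is $o(1)$. A test of conditional level $\alpha$ rejects with probability at most $\alpha$ under $\bar P$. This proves (a).

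*Step 4: proof of (b).* The hypothesis allows $H=J$. Write
$$
1(R\ne\emptyset)=\frac{|R\setminus J|}{|R|\vee1}+\frac{|R\cap J|}{|R|\vee1}.
$$
The first term has mean at most $q$ under $P_\theta$. The second has mean at most $q$ under $\bar P$, and hence at most $q+o(1)$ under $P_\theta$.

*Step 5: proof of (c).* Choose $A$ such that $\sqrt n\beta_{\max}=o(A)$ and $A=o(\lambda m_0)$. Let $Q=\{i\in L:\rho_i\ge\lambda/2\}$, and for $j\in J$ let
$$
Q_j=\{i\in Q:\theta_j-A\Gamma_{ji}\le0\}.
$$
Take $\delta_n\to0$ sufficiently slowly. By Hoeffding's inequality, w.h.p. a fraction $1/2-o(1)$ of each row of $Z$ exceeds $2\delta_n$. By Lemma 4(c), only $o(m)$ entries of each row of $\sqrt n\Gamma-Z$ exceed $\delta_n$ in size. With (15), this gives $|Q_j|/|Q|\ge1/2-o(1)$ uniformly in $j$.

Let $N_j=|Q|^{-1}\sum_{i\in Q_j}\Lambda_i$, with the likelihood ratios taken at $\theta$. By (16), $\max_j\mathbb E_\theta(1/2-N_j)_+\to0$. Let $R^+$ be the set of $j\in J$ declared positive, and let $\mathcal E=\{|R^+|\ge\gamma k\}$. Declaring $j$ positive is an error at $\theta-A\Sigma e_i$ whenever $i\in Q_j$. Averaging the directional guarantee over $i\in Q$ gives
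$$
q\ge\mathbb E_\theta\Big[\frac{\sum_{j\in R^+}N_j}{|R|\vee1}\Big]\ge\frac12\mathbb E_\theta\Big[1_{\mathcal E}\frac{|R^+|}{|R|\vee1}\Big]-\frac1{\gamma k}\sum_{j\in J}\mathbb E_\theta(1/2-N_j)_+ .
$$
So $\mathbb E_\theta[1_{\mathcal E}|R^+|/(|R|\vee1)]\le2q+o(1)$. The guarantee at $\theta$ gives $\mathbb E_\theta[|R\setminus R^+|/(|R|\vee1)]\le q$. Adding these bounds yields $P_\theta(\mathcal E)\le3q+o(1)$. ∎

**Proof of Corollary 1.** Fix $H\subset J$ with $|H|=r$. The test that rejects $\theta_H=0$ when $J\subset\hat S$ and $U(J)<r$ has conditional level $\alpha$. Apply Theorem 3(a) and Lemma 3. ∎
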